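# A Short Proof of the Regret and Fit Bounds for Continuous-Time and Event-Triggered Online Optimization of Linear Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the two distributed controllers of Yu, Li, Li and Xie for online convex optimization of heterogeneous linear agents with time-varying coupled constraints. The setting is theirs: a connected undirected network, bounded convex costs and constraints on compact convex sets, a fixed output that is feasible at all times, a rank condition on the agents, and a large enough coupling gain. We derive their constant regret bound and $\mathcal O(\sqrt T)$ fit bound, for both continuous and event-triggered communication, from one energy inequality that holds along every closed-loop solution. The multipliers act as queues that dominate the accumulated violation, and one estimate of the coupling term serves both controllers. In the event-triggered case, the proof needs half the original gain and gives smaller constants. Zeno behavior is excluded, and an explicit example attains equality in the main inequality.

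## I. INTRODUCTION

In online convex optimization, decisions are made while the costs and constraints are still being revealed. Performance is measured by the regret, which is the excess cost over the best fixed feasible decision, and by the fit, which is the accumulated constraint violation.

Zinkevich [1] obtained $\mathcal O(\sqrt T)$ regret for projected gradient descent. For long-term constraints, Mahdavi, Jin and Yang [2] bounded the regret and the squared violation together, while Neely and Yu [3], [4] controlled the violation by virtual queues. In continuous time, Paternain and Ribeiro [5] used a quadratic energy function to show that a saddle-point controller has constant regret and sublinear fit. A networked version appears in [6]. Coupled constraints were treated in discrete time in [7], [8]. For static problems, Liang, Zeng and Hong [9] gave each agent its own multiplier and penalized disagreement by a nonsmooth term.

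Building on these ideas, Yu, Li, Li and Xie [10] designed a continuous and an event-triggered controller for linear agents, and established constant regret and $\mathcal O(\sqrt T)$ fit for both. Their analysis begins with a saddle-gap lemma for a penalized Lagrangian and a free dual comparator. It then estimates the disagreement through the average multiplier and chooses different comparators for regret and fit. A second, longer saddle-gap lemma handles the event-triggered law. The extended version [11], which adds observers and noise, keeps this scheme. Bounds of the same order for online games are given in [12].

This paper makes two contributions, both under the assumptions of [10] (Assumptions 1–4 below).

- Theorems 1–4 of [10], with the same controllers, trigger and gain condition, are deduced from one short lemma that bounds the regret plus a multiple of the squared fit. No penalized Lagrangian, dual comparator or second energy computation is needed. Theorem 5 of [10], on Zeno behavior, is proved with an explicit gap between events.
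- For the event-triggered law, the condition $K_\mu\ge NK_g$ is relaxed to $K_\mu\ge NK_g/2$, and the additive constant $\sigma/\iota$ becomes $2\sigma/(3\iota)$.

The energy function is that of [5], [10] with the dual comparator set to zero. The queue interpretation is borrowed from [3], [4], and the Zeno argument is a quantitative form of the one in [10]. What is added here is their combination with a coupling estimate made directly at the broadcast multipliers, which lets one proof cover both laws.

Section II fixes notation, and Section III states the problem. Section IV contains the proofs, Section V gives an example, and Section VI concludes.

## II. PRELIMINARIES

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $1$-norm. Vector inequalities, the positive part $[\cdot]_+$ and the sign function act entrywise, with $\mathrm{sgn}(0)=[-1,1]$. Thus $v^\top s=\|v\|_1$ whenever $s\in\mathrm{sgn}(v)$. The Euclidean projection onto a closed convex set $\mathcal S$ is $P_{\mathcal S}$.

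### B. Graph Theory

The network is a graph $\mathcal G$ on the agents $1,\dots,N$, without self-loops. Its edge set $\mathcal E$ consists of unordered pairs. We put $a_{ij}=1$ if $\{i,j\}\in\mathcal E$, and $a_{ij}=0$ otherwise.

## III. PROBLEM FORMULATION

Agent $i$ obeys

$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i. \tag{1}$$

It has an output set $\mathcal Y_i\subseteq\mathbb R^{p_i}$, a scalar cost $f_i(t,y_i)$ and a constraint function $g_i(t,y_i)\in\mathbb R^q$. Let $y$ stack the outputs, and set $\mathcal Y=\prod_i\mathcal Y_i$ and $f(t,y)=\sum_if_i(t,y_i)$. The benchmark $y^*$ solves

$$\min_{y\in\mathcal Y}\int_0^Tf(t,y)\,dt\quad\text{s.t.}\quad\sum_ig_i(t,y_i)\le0\ \text{ for all }t\in[0,T]. \tag{2}$$

The regret and fit of a trajectory are

$$\mathcal R^T=\int_0^T\big(f(t,y(t))-f(t,y^*)\big)\,dt, \tag{3}$$

$$\mathcal F^T=\Big\|\Big[\int_0^T\sum_ig_i(t,y_i(t))\,dt\Big]_+\Big\|. \tag{4}$$

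**Assumption 1.** $\mathcal G$ is undirected and connected.

**Assumption 2.** The sets $\mathcal Y_i$ are compact and convex. The function $f_i$ and the entries of $g_i$ are convex in $y_i$ and integrable in $t$. For some $K_f,K_g>0$, we have $|f_i|\le K_f$ and $\|g_i\|\le K_g$ on $[0,T]\times\mathcal Y_i$.

**Assumption 3.** Problem (2) has a feasible point.

**Assumption 4.** Each pair $(A_i,B_i)$ is controllable, and $\operatorname{rank}(C_iB_i)=p_i$.

**Definition 1** ([13]). For a closed convex set $\mathcal S$, a point $x\in\mathcal S$ and a vector $v$, let

$$\Pi_{\mathcal S}[x,v]=\lim_{\xi\to0^+}\frac{P_{\mathcal S}(x+\xi v)-x}{\xi}.$$

The following facts are standard (cf. [5]).

**Lemma 1.** *For $x,z\in\mathcal S$ and any $v$,*

$$(x-z)^\top\Pi_{\mathcal S}[x,v]\le(x-z)^\top v. \tag{5}$$

*For $x\in\mathbb R^q_+$, the vector $w=\Pi_{\mathbb R^q_+}[x,v]$ satisfies*

$$w\ge v,\qquad x^\top w=x^\top v,\qquad\|w\|\le\|v\|. \tag{6}$$

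*Proof.* The point $x_\xi=P_{\mathcal S}(x+\xi v)$ satisfies $(x_\xi-z)^\top(x_\xi-x-\xi v)\le0$. Dividing by $\xi$ and letting $\xi\to0^+$ gives (5). On the orthant, $w_k=v_k$ unless $x_k=0$ and $v_k<0$, in which case $w_k=0$. This gives (6). ∎

Since $C_iB_i$ has full row rank, there are matrices $K_{\alpha_i},K_{\beta_i}$ with

$$C_iB_iK_{\alpha_i}=C_iA_i,\qquad C_iB_iK_{\beta_i}=I_{p_i}. \tag{7}$$

For any such pair, the input $u_i=-K_{\alpha_i}x_i+K_{\beta_i}v$ yields $\dot y_i=v$.

## IV. MAIN RESULTS

### A. Continuous Communication

Agent $i$ keeps a multiplier $\mu_i\in\mathbb R^q_+$, with $\mu_i(0)=0$. Let $d_i$ be a subgradient of $f_i(t,\cdot)+\mu_i^\top g_i(t,\cdot)$ at $y_i$. For $\varepsilon,K_\mu>0$, the first controller of [10] is

$$u_i=-K_{\alpha_i}x_i+K_{\beta_i}\Pi_{\mathcal Y_i}[y_i,-\varepsilon d_i], \tag{8a}$$

$$\dot\mu_i=\Pi_{\mathbb R^q_+}\Big[\mu_i,\ \varepsilon g_i(t,y_i)-\varepsilon K_\mu\sum_ja_{ij}\,\mathrm{sgn}(\mu_i-\mu_j)\Big]. \tag{8b}$$

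By (7), the closed loop is the case $\kappa=K_\mu$, $\hat\mu_i=\mu_i$ of the system

$$\dot y_i=\Pi_{\mathcal Y_i}[y_i,-\varepsilon d_i], \tag{9a}$$

$$\dot\mu_i=\Pi_{\mathbb R^q_+}\big[\mu_i,\ \varepsilon(g_i(t,y_i)-c_i)\big], \tag{9b}$$

$$c_i=\kappa\sum_ja_{ij}s_{ij},\qquad s_{ij}=-s_{ji}\in\mathrm{sgn}(\hat\mu_i-\hat\mu_j). \tag{9c}$$

Here $\hat\mu_i(t)\in\mathbb R^q_+$ is the value that agent $i$ shows to its neighbors. A *solution* is an absolutely continuous pair $(y,\mu)$ in $\mathcal Y\times\mathbb R^{Nq}_+$, with $\mu(0)=0$, that satisfies (9) almost everywhere and for which the integrals (3), (4) exist. As in [10], the results are statements about solutions, whose existence is presupposed.

**Remark 1.** The relation $s_{ij}=-s_{ji}$ matters only at ties. It holds when the sign of zero is taken to be $0$, and it survives the convex combinations that describe sliding motion. It is used tacitly in [10], and Section V shows that the fit bound is false without it.

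Define the disagreement $H=\sum_{\{i,j\}\in\mathcal E}\|\hat\mu_i-\hat\mu_j\|_1$. Pairing the two ends of each edge gives the first two relations below. The third holds because each agent has at most $N-1$ neighbors:

$$\sum_ic_i=0,\qquad\sum_i\hat\mu_i^\top c_i=\kappa H,\qquad\|c_i\|\le\kappa(N-1)\sqrt q. \tag{10}$$

Write $e_i=\hat\mu_i-\mu_i$ and $D=\|y(0)-y^*\|$, and consider the energy

$$V=\tfrac12\|y-y^*\|^2+\tfrac12\|\mu\|^2.$$

**Lemma 2.** *Let Assumptions 1–4 hold, and let $\varepsilon>0$ and $\kappa\ge NK_g$. Suppose that a solution of (9) satisfies*

$$\kappa N\sqrt q\,\sum_i\|e_i\|\le\frac\kappa2H+r(t)\quad\text{on }[0,T], \tag{11}$$

*where $r\ge0$ and $\int_0^Tr\,dt\le\rho$. Then*

$$\mathcal R^T+\frac{\varepsilon}{2N}\big(\mathcal F^T\big)^2\le\frac{D^2}{2\varepsilon}+\rho, \tag{12}$$

*and consequently*

$$\mathcal F^T\le\frac{\sqrt N D}{\varepsilon}+\sqrt{\frac{2N\rho}{\varepsilon}}+2N\sqrt{\frac{K_fT}{\varepsilon}}. \tag{13}$$

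*Proof.* Put $g_i^*=g_i(t,y_i^*)$, so that $\sum_ig_i^*\le0$.

*Step 1: the energy.* By (5), (6) and the subgradient inequality, for almost every $t$,

$$
\begin{aligned}
\dot V/\varepsilon&\le\sum_i\Big((y_i^*-y_i)^\top d_i+\mu_i^\top\big(g_i(t,y_i)-c_i\big)\Big)\\
&\le f(t,y^*)-f(t,y)+\sum_i\mu_i^\top(g_i^*-c_i).
\end{aligned}\tag{14}
$$

*Step 2: the last sum is at most $r$.* Let $m=\frac12(\max_i\hat\mu_i+\min_i\hat\mu_i)\ge0$, with the maximum and minimum taken entrywise. In each coordinate, a simple path joins the agents holding the largest and the smallest value. Their difference is therefore at most that coordinate's contribution to $H$. Hence $\|\hat\mu_i-m\|\le\|\hat\mu_i-m\|_1\le H/2$ for all $i$. Since $m^\top\sum_ig_i^*\le0$,

$$\sum_i\hat\mu_i^\top g_i^*\le\sum_i(\hat\mu_i-m)^\top g_i^*\le\frac{NK_g}2H\le\frac\kappa2H.$$

Also $\|g_i^*-c_i\|\le\kappa N\sqrt q$, by (10) and $K_g\le\kappa$. Substituting $\mu_i=\hat\mu_i-e_i$ and using (10) and (11),

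$$
\begin{aligned}
\sum_i\mu_i^\top(g_i^*-c_i)&=\sum_i\hat\mu_i^\top g_i^*-\kappa H-\sum_ie_i^\top(g_i^*-c_i)\\
&\le\frac\kappa2H-\kappa H+\frac\kappa2H+r=r.
\end{aligned}
$$

Integrating (14), with $V(0)=D^2/2$ and $V(T)\ge\|\mu(T)\|^2/2$, now gives

$$\mathcal R^T+\frac{\|\mu(T)\|^2}{2\varepsilon}\le\frac{D^2}{2\varepsilon}+\rho. \tag{15}$$

*Step 3: the multipliers dominate the violation.* By (6) and $\sum_ic_i=0$, we have $\sum_i\dot\mu_i\ge\varepsilon\sum_ig_i(t,y_i)$. Integrate from $\mu(0)=0$ and take positive parts. Since $\mu(T)\ge0$, this gives

$$\varepsilon\mathcal F^T\le\Big\|\sum_i\mu_i(T)\Big\|\le\sqrt N\,\|\mu(T)\|.$$

Inserting this in (15) proves (12). Finally, $\mathcal R^T\ge-2NK_fT$ by Assumption 2, so (12) yields

$$(\mathcal F^T)^2\le\frac{ND^2}{\varepsilon^2}+\frac{2N\rho}{\varepsilon}+\frac{4N^2K_fT}{\varepsilon},$$

which implies (13). ∎

The bounds for controller (8) follow at once.

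**Theorem 1.** *Under Assumptions 1–4, let $T\ge0$, $\varepsilon>0$ and $K_\mu\ge NK_g$. Every solution under controller (8) satisfies*

$$\mathcal R^T\le\frac{\|y(0)-y^*\|^2}{2\varepsilon}.$$

**Theorem 2.** *Under the hypotheses of Theorem 1,*

$$\mathcal F^T\le\frac{\sqrt N\,\|y(0)-y^*\|}{\varepsilon}+2N\sqrt{\frac{K_f}{\varepsilon}}\sqrt T.$$

*Proof of Theorems 1 and 2.* Here $\kappa=K_\mu$ and $e_i=0$, so Lemma 2 applies with $r=0$ and $\rho=0$. ∎

**Remark 2.** The coupling dissipates $\kappa H$. Step 2 spends only half of this on the fact that $y^*$ is feasible in sum rather than agent by agent. The other half absorbs outdated information, which is why the event-triggered law needs no further energy estimate.

### B. Event-triggered Communication

Agent $i$ now broadcasts only at instants $0=t_i^1,t_i^2,\dots$, and $\hat\mu_i(t)=\mu_i(t_i^l)$ on $[t_i^l,t_i^{l+1})$. The second controller of [10] keeps (8a) and replaces (8b) by

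$$\dot\mu_i=\Pi_{\mathbb R^q_+}\Big[\mu_i,\ \varepsilon g_i(t,y_i)-2\varepsilon K_\mu\sum_ja_{ij}\,\mathrm{sgn}(\hat\mu_i-\hat\mu_j)\Big], \tag{16}$$

where the sign of zero is $0$. The closed loop is (9) with $\kappa=2K_\mu$. For given $\sigma,\iota>0$, the instants are

$$t_i^{l+1}=\inf\big\{t>t_i^l:\ \|\mu_i(t_i^l)-\mu_i(t)\|\ge\theta_i(t)\big\}, \tag{17}$$

where

$$\theta_i(t)=\frac1{6N\sqrt q}\sum_ja_{ij}\|\hat\mu_i-\hat\mu_j\|_1+\beta e^{-\iota t},\qquad\beta=\frac{\sigma}{3N^2K_\mu\sqrt q}.$$

**Theorem 3.** *Under Assumptions 1–4, let $T\ge0$, $\varepsilon>0$ and $K_\mu\ge NK_g/2$. Every solution under (8a), (16), (17) satisfies*

$$\mathcal R^T\le\frac{\|y(0)-y^*\|^2}{2\varepsilon}+\frac{2\sigma}{3\iota}.$$

**Theorem 4.** *Under the hypotheses of Theorem 3,*

$$\mathcal F^T\le\frac{\sqrt N\,\|y(0)-y^*\|}{\varepsilon}+\sqrt{\frac{4N\sigma}{3\varepsilon\iota}}+2N\sqrt{\frac{K_f}{\varepsilon}}\sqrt T.$$

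*Proof of Theorems 3 and 4.* By Theorem 5 below, whose proof is independent of this one, the intervals between broadcasts cover $[0,T]$. On each of them, (17) ensures $\|e_i\|\le\theta_i$. Sum over $i$, which counts each edge twice, and multiply by $\kappa N\sqrt q$ with $\kappa=2K_\mu$:

$$\kappa N\sqrt q\,\sum_i\|e_i\|\le\frac\kappa3H+\frac23\sigma e^{-\iota t}.$$

Since $\kappa\ge NK_g$, Lemma 2 applies with $r=\frac23\sigma e^{-\iota t}$ and $\rho=2\sigma/(3\iota)$. ∎

**Remark 3.** Theorems 1 and 2 coincide with those of [10]. Theorems 3 and 4 imply their counterparts there, which assume $K_\mu\ge NK_g$ and have the larger terms $\sigma/\iota$ and $\sqrt{2N\sigma/(\varepsilon\iota)}$.

**Theorem 5.** *Under Assumptions 1–4, let $\varepsilon,K_\mu>0$ and $\delta=\varepsilon\big(K_g+2K_\mu(N-1)\sqrt q\big)$. Under (8a), (16), (17), consecutive broadcasts of an agent in $[0,T]$ are at least $\beta e^{-\iota T}/\delta$ apart. In particular, Zeno behavior does not occur.*

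*Proof.* By (6) and (10), $\|\dot\mu_i\|\le\delta$, whatever values have been broadcast. Let $t_i^{l+1}\le T$. From (17), the bound $\theta_i(t)\ge\beta e^{-\iota t}$ and the continuity of $\mu_i$,

$$\beta e^{-\iota T}\le\|\mu_i(t_i^l)-\mu_i(t_i^{l+1})\|\le\delta\,(t_i^{l+1}-t_i^l).$$

The resulting gap does not depend on $l$, so $[0,T]$ contains finitely many broadcasts. ∎

## V. EXAMPLE

The controllers are unchanged and were simulated in [10], so we give an exactly solvable case instead. Take $N\ge2$ scalar integrators on a connected graph, with

$$\mathcal Y_i=[-1,1],\qquad f_i=-y_i,\qquad g_i=y_i,\qquad y(0)=0.$$

Assumptions 1–4 hold with $K_f=K_g=1$. We may take $y^*=0$, so that $D=0$. Use controller (8) with $K_\mu\ge N$, and note that $d_i=\mu_i-1$.

With $s_{ij}=0$, a solution is

$$y_i(t)=\sin\varepsilon t,\qquad\mu_i(t)=1-\cos\varepsilon t.$$

At $T=\pi/\varepsilon$, it has $\mathcal R^T=-2N/\varepsilon$ and $\mathcal F^T=2N/\varepsilon$. Both sides of (12), with $\rho=0$, are then zero. Hence the coefficient $\varepsilon/(2N)$ cannot be increased.

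Now drop the relation $s_{ij}=-s_{ji}$, and let both ends of every edge select $1\in\mathrm{sgn}(0)$. Then $\mu\equiv0$ and $y_i(t)=\min\{\varepsilon t,1\}$ satisfy the remaining conditions in (9). For $T\ge1/\varepsilon$, the fit equals $N\big(T-\frac1{2\varepsilon}\big)$, which grows linearly. The convention in Remark 1 is therefore part of what makes the theorem of [10] true.

## VI. CONCLUSION

Under Assumptions 1–4 and the stated gain conditions, the regret and fit bounds of [10] for both communication schemes follow from the single inequality (12). Its proof consists of one energy derivative, one estimate along paths of the graph, and the observation that the multipliers dominate the accumulated violation. The same argument halves the gain needed by the event-triggered law, whose broadcasts are uniformly separated on every bounded time interval.
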